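# The exact information cost of violating the fluctuation-dissipation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an underdamped Brownian particle in a white-noise bath under feedback control, possibly coupled to finitely many frictionless Hamiltonian degrees of freedom. We determine which steady-state velocity correlation and response functions are compatible with a given rate of mutual information. The answer is a single inequality, which is necessary for nonlinear and non-Markovian protocols alike. It is also sufficient, up to arbitrarily small errors, when the auxiliary degrees of freedom and arbitrarily strong pulses are allowed. For a violation of the fluctuation-dissipation theorem with an integrable spectrum, the inequality yields a logarithmic sum rule. In the same class of systems, this sum rule gives the exact information cost in the limit of small mass. It can require information even when the particle is hotter than its bath.

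## I. Introduction

A Maxwell's demon can draw heat from a single bath, in an amount limited by the information it obtains [1]. For a Brownian particle, heat can be read from the violation of the fluctuation-dissipation theorem (FDT),

$$\Delta(t)=C(t)-TR(|t|).$$

Here $C$ is the velocity correlation, $R$ is the response of the velocity to a force, and $T=1/\beta$ is the bath temperature ($k_{\rm B}=1$). By the Harada–Sasa equality [2], the heat flux into the bath is $\gamma\Delta(0)$, where $\gamma$ is the friction coefficient. Ito and Sano [3] combined these facts. In a steady state with information rate $\dot I$, their result reads

$$\beta\gamma\Delta(0)+\dot I\ge 0. \tag{1}$$

Later work sharpened Eq. (1) as a cooling limit, through entropy pumping and information flow [4–7]. For mass $m$, relaxation time $t_r=m/\gamma$ and effective temperature $T_{\rm eff}=mC(0)$, one has [7]

$$T/T_{\rm eff}-1\le \dot I\,t_r. \tag{2}$$

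Equations (1) and (2) use only the number $\Delta(0)$, whereas an experiment measures two whole functions. Several necessary conditions on those functions are known. The FDT violation is bounded by entropy production in the time domain [8] and, for jump processes, in the frequency domain [9]. The power spectrum bounds the response [10]. Bode-type integrals bound the suppression of a disturbance by an information rate [11,12]. These results leave open the question behind Ref. [3]: how much information does a given FDT violation actually require?

We answer this question for a particle that may be coupled to a finite frictionless Hamiltonian machine. We find the term missing from the right-hand side of Eq. (1), and prove that every pair $(C,R)$ obeying the completed inequality can be approximated by such a system. Thus no further constraint on $(C,R,\dot I)$ that is stable under limits holds for this class. We then derive a closed formula involving only the spectrum of $\Delta$.

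Several ingredients come from earlier work. The link between information rate and Fisher information appears in filtering theory [13] and in Ref. [7]. Building a state space from the future of a process is standard in stochastic realization theory [14], and the thermodynamic efficiency of such retrodictive states was shown for discrete pattern generators in Ref. [15]. Our machine follows Bennett's principle of computing reversibly and paying only for erasure [16]. Its erasure step is an instance of the data-rate theorem [17].

## II. System and feedback protocol

The particle has position $x$ and velocity $v=\dot x$. The machine has finitely many canonical variables $w=(\theta,\pi)$. They obey

$$m\dot v+\gamma v=-\partial_xU+\xi,\qquad \dot\theta=\partial_\pi U,\qquad \dot\pi=-\partial_\theta U, \tag{3}$$

where $\xi\,dt=\sqrt{2\gamma T}\,dB$ and $B$ is a standard Brownian motion. The function $U(x,w,t;y)$ depends on the measurement outcomes $y$ obtained so far. It may contain pulses $\delta(t-t_0)V(x,w;y)$, each acting as the time-one Hamiltonian flow of $V$. Without a machine, Eq. (3) is the model of Ref. [3].

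Let $\Gamma=(x,v,w)$. Measurements and pulses occur at prescribed times, finitely many in each bounded interval, and in a prescribed order if they coincide. The outcome $y_i$ at time $t_i>0$ is drawn from an arbitrary conditional distribution $p_i(y_i|\Gamma(t_i),y_{<i})$, which describes the measurement error. We define

$$I_i=I(\Gamma(t_i);y_i\,|\,y_{<i}),\qquad \dot I=\limsup_{\tau\to\infty}\frac1\tau\sum_{t_i\le\tau}I_i .$$

Reference [3] takes $p_i$ independent of $y_{<i}$ and counts $I(\Gamma(t_i);y_i)$, which is then at least $I_i$. Our theorems also hold with that convention, because our construction uses such measurements and bounds the unconditional entropy of each outcome.

We make three standing assumptions.

1. $\Gamma(0)$ has a density with finite entropy and is independent of the noise.
2. $\langle v(t)^2\rangle$ is bounded, and $\langle|\Gamma(t)|^2\rangle$ is bounded by a polynomial in $t$. In particular, the machine cannot absorb entropy at a positive rate forever.
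3. For a fixed noise path and fixed outcomes, Eq. (3) generates a $C^1$ invertible flow. By Liouville's formula, its Jacobian over a time $t$ is $e^{-\gamma t/m}$.

An overline denotes the average $\lim_k\tau_k^{-1}\int_0^{\tau_k}ds\,\langle\,\cdot\,\rangle$ along a fixed sequence $\tau_k\to\infty$. A protocol has a *steady state* if the limits

$$C(t)=C(-t)=\overline{v(s+t)v(s)},\qquad 2\gamma T\int_0^tR(u)\,du=\overline{v(s+t)\int_s^{s+t}\xi(u)\,du} \tag{4}$$

exist for $t\ge0$, with $C$ continuous and $t^{-1}\int_0^tR\to1/m$ as $t\to0$. The second formula is the Furutsu–Novikov expression for the linear response. By the Cauchy–Schwarz inequality and the Itô isometry, it defines a function $R\in L^2(0,\infty)$. We shall see that $R$ is continuous whenever $\dot I<\infty$.

A *pair* $(C,R)$ consists of any even continuous function $C$ and any continuous function $R$ on $[0,\infty)$ with $R(0)=1/m$. A pair is *attainable with rate* $\dot I\in[0,\infty)$ if there are steady states with $\limsup_n\dot I_n\le\dot I$ such that, on bounded intervals, $C_n\to C$ uniformly and $R_n\to R$ in $L^2$.

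## III. Main result

Define the kernel

$$K(t,t')=C(t-t')-2\gamma T\int_0^{\min(t,t')}R(t-s)R(t'-s)\,ds,\qquad t,t'\ge0. \tag{5}$$

It is the correlation of the future velocity after the linear effect of the future thermal noise has been subtracted. For a function $f$, put

$$\|f\|_K^2=\sup_{\varphi\in C_c^\infty(0,\infty)}\left[2\int\varphi f\,dt-\iint\varphi(t)K(t,t')\varphi(t')\,dt\,dt'\right]. \tag{6}$$

This is the quadratic form of $K^{-1}$. It is infinite if $K$ is not positive semidefinite.

**Theorem 1.** *Every steady state with $\dot I<\infty$ satisfies*

$$\beta\gamma\Delta(0)+\dot I\ \ge\ \beta\gamma\,\|\Delta\|_K^2 . \tag{7}$$

*Moreover, a pair $(C,R)$ is attainable with rate $\dot I$ if and only if Eq. (7) holds. Its least information rate is therefore $\max(0,I_*)$, where*

$$I_*=\beta\gamma\left[\|\Delta\|_K^2-\Delta(0)\right]=\gamma T\|R\|_K^2-\frac{\gamma}{m}. \tag{8}$$

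Taking $\varphi=0$ gives Eq. (1). Concentrating $\varphi$ at one time $t$ gives

$$\Delta(t)^2\le K(t,t)\left[\Delta(0)+T\dot I/\gamma\right].$$

This is a feedback bound of the type found in Ref. [8], and at $t=0$ it is Eq. (2).

Our second result concerns the violation alone. Suppose that $\Delta(t)=\int\hat\Delta(\omega)e^{i\omega t}d\omega/2\pi$, with $\hat\Delta$ real, even and integrable. Define

$$S(\omega)=1+2\beta\gamma\hat\Delta(\omega),\qquad \Lambda=-\int_{-\infty}^\infty\frac{d\omega}{4\pi}\ln S(\omega). \tag{9}$$

**Theorem 2.** *Let $\Delta$ have an integrable spectrum.*

*(a) If $\Delta$ is the violation of a pair attainable with rate $\dot I$, then $S\ge0$ almost everywhere and*

$$\Lambda\le\min\left(\dot I,\ 1/t_r\right). \tag{10}$$

*(b) Suppose $S=|P(i\omega)/Q(i\omega)|^2$, with real polynomials $P=\lambda^n+p_1\lambda^{n-1}+\cdots$ and $Q=\lambda^n+q_1\lambda^{n-1}+\cdots$ whose zeros lie in the closed and open left half-planes, respectively. If $(p_1+q_1)t_r\le2$, then $\Delta$ is the violation of a pair attainable with rate $\max(0,\Lambda)$.*

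*(c) Suppose only that $S\ge0$ and $\Lambda<\infty$. Fix $\gamma$, $T$ and $\epsilon>0$. For all sufficiently small $m$, some pair attainable with rate $\max(0,\Lambda)+\epsilon$ has a violation spectrum within $\epsilon$ of $\hat\Delta$ in $L^1$.*

Fatou's lemma, applied to $S-1-\ln S$, shows that $\Lambda$ is lower semicontinuous in $L^1$. Hence $\max(0,\Lambda)$ is the exact cost of the violation in the limit of small mass. Equation (1) follows from Eq. (10) by $\ln S\le S-1$. The second bound, $\Lambda\le1/t_r$, holds however much information is available. It is an analogue of the Bode–Fano limit on impedance matching [18].

## IV. Proof

We use units with $m=T=1$, so that $\gamma=1/t_r$.

### A. Necessity

Assume $\dot I<\infty$. Let $Y_t$ be the outcomes up to time $t$, and let $H(t)=H(\Gamma(t)|Y_t)$ be the conditional differential entropy. For $s<t$, let $W=(B_u-B_s)_{s\le u\le t}$. We first show that

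$$I(W;\Gamma(t),Y_t)=\sum_{s<t_i\le t}I_i+H(t)-H(s)+\gamma(t-s). \tag{11}$$

The path $W$ is independent of $(\Gamma(s),Y_s)$. We condition on $Y_s$ throughout and write $Y'$ for the outcomes in $(s,t]$. The left-hand side of Eq. (11) is

$$I(W;Y')+H(t)-H(\Gamma(t)|W,Y').$$

By assumption 3,

$$H(\Gamma(t)|W,Y')=H(\Gamma(s)|W,Y')-\gamma(t-s)=H(s)-I(\Gamma(s);Y'|W)-\gamma(t-s).$$

The state $\Gamma(t_i)$ is a function of $(W,\Gamma(s),y_{<i})$, and $y_i$ depends on these variables only through $(\Gamma(t_i),y_{<i})$. The chain rule therefore gives

$$I(W;Y')+I(\Gamma(s);Y'|W)=I(W,\Gamma(s);Y')=\sum_{s<t_i\le t}I_i,$$

which proves Eq. (11). All entropies are finite: the calculation with $s=0$ bounds $H(t)$ from below, and assumption 2 gives $H(t)\le{\rm const}\cdot\ln(2+t)$.

Fix $\delta>0$, and put

$$b_s=B_s-B_{s-\delta},\qquad \chi_s=\frac{\langle b_s\,|\,\Gamma(s),Y_s\rangle}{\sqrt{2\gamma}\,\delta}.$$

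The Gaussian variable $b_s$ has variance $\delta$ and mean conditional variance $\delta(1-2\gamma\delta\langle\chi_s^2\rangle)$. Since a Gaussian maximizes entropy at fixed variance,

$$I(b_s;\Gamma(s),Y_s)\ge-\tfrac12\ln\left(1-2\gamma\delta\langle\chi_s^2\rangle\right)\ge\gamma\delta\langle\chi_s^2\rangle .$$

Apply Eq. (11) on $[s-\delta,s]$ and integrate over $s$. The entropy terms telescope, leaving

$$\limsup_{\tau\to\infty}\frac1\tau\int_\delta^\tau\langle\chi_s^2\rangle\,ds\le1+\dot I/\gamma. \tag{12}$$

For a test function $\varphi$, define

$$Z_s=\int dt\,\varphi(t)\left[v(s+t)-\sqrt{2\gamma}\int_0^tR(t-u)\,dB_{s+u}\right].$$

Equation (4) implies

$$\overline{v(s+t)\int\psi(u)\,dB_{s+u}}=\sqrt{2\gamma}\int_{u<t}\psi(u)R(t-u)\,du$$

for step functions $\psi$, and hence for compactly supported $\psi\in L^2$. It follows that $\overline{Z_s^2}=\iint\varphi K\varphi$.

Given $(\Gamma(s),Y_s)$, the future variable $Z_s$ is independent of $b_s$. Therefore

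$$\overline{\chi_sZ_s}=\frac{\overline{b_sZ_s}}{\sqrt{2\gamma}\,\delta}=\int dt\,\varphi(t)\,\frac1\delta\int_t^{t+\delta}R(u)\,du .$$

Average the inequality $2\chi_sZ_s-Z_s^2\le\chi_s^2$, use Eq. (12), and let $\delta\to0$. Taking the supremum over $\varphi$ gives

$$\gamma\|R\|_K^2-\gamma\le\dot I. \tag{13}$$

For fixed $\varphi$, the bracket in Eq. (6) with $f=R$ is continuous under the convergence defining attainability. Thus Eq. (13) also holds for every attainable pair.

To obtain the form (7), suppose that $K$ is positive semidefinite. It is continuous, since $C$ is continuous and $R$ is locally square integrable. Hence there is a separable real Hilbert space $\mathcal H$, spanned by a continuous family $(k_t)_{t\ge0}$, with $(k_t,k_{t'})=K(t,t')$.

By the Riesz representation theorem, $\|R\|_K<\infty$ if and only if $R(t)=(j,k_t)$ almost everywhere for some $j\in\mathcal H$. In that case $\|R\|_K=|j|$, and $R$ has a continuous version with $R(0)=1$. Since $C(t)=(k_0,k_t)$, we have $\Delta(t)=(k_0-j,k_t)$, and so

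$$\|\Delta\|_K^2=|k_0-j|^2=C(0)-2+|j|^2=\Delta(0)+\|R\|_K^2-1 .$$

If no such $j$ exists, or if $K$ is not positive semidefinite, both norms are infinite. This proves the identity in Eq. (8) and the necessity of Eq. (7).

### B. Reduction to linear models

A *linear model* is a process

$$dz=Az\,dt+\sqrt{2\gamma}\,j\,dB,\qquad v=h\cdot z,\qquad z\in\mathbb R^n, \tag{14}$$

where $h\cdot j=1$ and all eigenvalues of $A$ have negative real parts. Its stationary correlation and its response $h\cdot e^{tA}j$ form a pair. We call

$$\kappa=-\operatorname{tr}A-\gamma$$

its *excess contraction*.

**Lemma 1.** *Every pair with $I_*<\infty$ is a locally uniform limit of uniformly bounded pairs of linear models with $\kappa\le I_*$.*

*Proof.* Take $\mathcal H$, $k_t$ and $j$ as above. Equation (5) gives

$$K(t+a,t'+a)=K(t,t')-2\gamma\int_0^aR(t+s)R(t'+s)\,ds .$$

Consequently, the shift $G_ak_t=k_{t+a}$ satisfies

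$$|G_af|^2=|f|^2-2\gamma\int_0^a(j,G_sf)^2\,ds \tag{15}$$

on finite linear combinations of the $k_t$. It is therefore well defined and extends to a strongly continuous contraction semigroup on $\mathcal H$. Differentiating Eq. (15) shows that its generator $L$ obeys

$$(f,Lf)=-\gamma(j,f)^2,\qquad f\in D(L). \tag{16}$$

Choose increasing finite-dimensional subspaces $E_n\subset D(L)$ whose union is dense in the graph norm. Let $\Pi_n$ be the orthogonal projection onto $E_n$. For large $n$, set

$$L_n=\Pi_nL\Pi_n,\qquad j_n=\Pi_nj,\qquad h_n=\frac{\Pi_nk_0}{(j,\Pi_nk_0)} .$$

Then $j_n\to j$, $h_n\to k_0$ and $h_n\cdot j_n=1$. By Eq. (16),

$$L_n+L_n^{\sf T}=-2\gamma\,j_nj_n^{\sf T}. \tag{17}$$

We use the Trotter–Kato theorem [19, Theorem III.4.8]: if $L_n$ and $L$ generate contraction semigroups and $L_nf\to Lf$ on a core of $L$, then $e^{tL_n}f\to e^{tL}f$ for every $f$, uniformly on bounded time intervals. Here $\bigcup_nE_n$ is such a core. Thus, locally uniformly,

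$$(h_n,e^{tL_n}h_n)\to C(t),\qquad (j_n,e^{tL_n}h_n)\to R(t). \tag{18}$$

Let $A=L_n^{\sf T}$ on $E_n$. Add to $A$ an antisymmetric matrix of norm at most $1/n$ so that $j_n$ becomes a cyclic vector. This is possible because $\det[j_n,Aj_n,A^2j_n,\dots]$ is a nonzero polynomial in the antisymmetric part of $A$. Indeed, it does not vanish when that part is tridiagonal with nonzero off-diagonal entries, in an orthonormal basis starting with $j_n/|j_n|$. The modification preserves Eqs. (17) and (18).

If $A^{\sf T}f=\lambda f$ with $f\neq0$, cyclicity gives $j_n\cdot f\ne0$. Equation (17) then gives $\operatorname{Re}\lambda\,|f|^2=-\gamma|j_n\cdot f|^2<0$. Hence $(A,j_n,h_n)$ is a linear model.

By Eq. (17), its stationary covariance is the identity. Its correlation and response are therefore the functions in Eq. (18), which are bounded by $|h_n|^2$ and $|h_n||j_n|$. Finally, $\kappa=\gamma|j_n|^2-\gamma\le I_*$. ∎

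### C. Realization by a Hamiltonian machine

The drift in Eq. (14) need not be Hamiltonian. The next lemma shows that it can be simulated by paying only for its excess contraction.

**Lemma 2.** *The pair of a linear model is attainable with rate $\kappa_+=\max(0,\kappa)$.*

*Proof.* Use the basis formed by $j$ and a basis of $h^\perp$. Then $j=e_1$ and $v=z_1$. Write $A=A_0+A_1$, where $A_0=-\gamma e_1e_1^{\sf T}$ is the friction. Thus $\operatorname{tr}A_1=-\kappa$.

We take $z_2,\dots,z_n$ and one more variable $u=z_{n+1}$ as the momenta of the machine. Their conjugate positions are $\theta_2,\dots,\theta_{n+1}$, and we put $\theta_1=x$. Between pulses, $U=0$. The construction has four parameters, chosen in this order: a small period $\delta$, a large integer $N$, a small tolerance $\epsilon$, and a large integer $r$.

Initially all variables are independent. The machine positions are uniform on $[-\epsilon^2,\epsilon^2]$, and the other variables are uniform on $[-1/2,1/2]$.

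*Step 1: an ideal cycle.* Let the particle move freely in the bath for a time $\delta$, and then apply

$$M=\operatorname{diag}\left(e^{\delta A_1},\,e^{\delta\kappa}\right)$$

to $(z,u)$. Repeat this cycle, and call the resulting process $z^\delta$.

The matrix $e^{\delta A_1}e^{\delta A_0}=1+\delta A+O(\delta^2)$ contracts a Lyapunov norm of $A$ by a factor $1-c_0\delta$, with $c_0>0$. The propagator of $z^\delta$ therefore decays exponentially, uniformly in small $\delta$. It also converges to $e^{(t-s)A}$, uniformly for bounded $t-s$. Driving both processes with the same noise and initial value, the Itô isometry gives

$$\sup_t\langle|z^\delta(t)-z(t)|^2\rangle\to0\qquad(\delta\to0). \tag{19}$$

Since $\det M=1$, the matrix $M$ is a finite product of shears $z_k\mapsto z_k+cz_l$ with $k\ne l$. We now implement each shear approximately, without changing any machine position.

*Step 2: shears with $l=1$.* Apply the pulse $V=(c/\epsilon)x\theta_k$, wait for a time $\epsilon$, and apply the pulse $-V$. This adds to $z_k$ the displacement of the particle multiplied by $c/\epsilon$. The two kicks on $v$ are $O(\epsilon)$, because $|\theta_k|\le\epsilon^2$. The result differs from the desired shear by $O(\sqrt\epsilon)(1+\|v\|_2)$ in the root-mean-square norm $\|\cdot\|_2$. No measurement is used.

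*Step 3: shears with $l\ge2$.* The pulse $V=-\theta_kf(z_l)$ acts as

$$z_k\mapsto z_k+f(z_l),\qquad \theta_l\mapsto\theta_l-\theta_kf'(z_l).$$

We remove the back-action on $\theta_l$ by using a staircase for $f$. Partition the line into the periodic sets

$$D_i=\epsilon\left(\mathbb Z+\left[\tfrac{i-1}{r},\tfrac ir\right)\right),\qquad i=1,\dots,r.$$

For each $i$, choose a smooth $f_i$ with $|f_i(z)-cz|\le|c|\epsilon$ whose derivative vanishes outside $D_i$.

The preceding part of the protocol determines the distribution of $z_l$. We can therefore fix in advance an index $i$ with $\Pr(z_l\in D_i)\le1/r$. Measure whether $z_l\in D_i$. If not, use $f=f_i$. If so, use $f=f_{i'}$ for some $i'\ne i$.

In both cases $f'(z_l)=0$, so no position changes. The error of the shear is at most $|c|\epsilon$, independently of $r$. The outcome has entropy at most $(1+\ln r)/r$.

*Step 4: erasure and stability.* Shorten the free flight by the total waiting time of Step 2, so that a cycle still lasts $\delta$. After every $N$ cycles, measure the integer $y$ nearest to $u$, and subtract it with the pulse $V=y\theta_{n+1}$.

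Starting from the same value $(z,u)$, one actual cycle differs from one ideal cycle by an error $e$ with

$$\|e\|_2\le c_\delta\sqrt\epsilon\,\left(1+\|(z,u)\|_2\right). \tag{20}$$

Suppose that all earlier errors have norm at most 1. The contraction in Step 1 then bounds $\|z\|_2$ by a constant depending on $\delta$. Since $|u|\le1/2$ at the start of each block of $N$ cycles, we also have

$$\|u\|_2\le(N+1)e^{N\delta\kappa_+} \tag{21}$$

at the end of each cycle. For small $\epsilon$, Eq. (20) makes the next error at most 1. By induction, all errors are $O(\sqrt\epsilon)$, uniformly in time and in $r$.

Using the contraction again, the actual velocity is within $O(\sqrt\epsilon)$ of $z_1^\delta$ in $\|\cdot\|_2$ during the free flights. The waiting intervals occupy a fraction $O(\epsilon)$ of the time, and $\|v\|_2$ is bounded on them uniformly in $\epsilon$. Together with Eq. (19), this makes the time-averaged mean-square distance $d^2$ between the actual velocity and that of Eq. (14) arbitrarily small.

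*Step 5: the information rate.* An integer-valued variable has entropy at most $\frac12\ln[2\pi e(\langle y^2\rangle+1/12)]$. This follows by adding an independent uniform variable and using the Gaussian entropy bound. By Eq. (21), each erasure outcome has entropy at most $N\delta\kappa_++\ln(N+2)+2$. If a cycle has $n_\delta$ shears, then

$$\dot I\le\kappa_++\frac{\ln(N+2)+2}{N\delta}+\frac{n_\delta(1+\ln r)}{r\delta}.$$

The choices of $N$ and $r$ make the last two terms arbitrarily small.

*Step 6: the steady state.* Assumptions 1–3 hold. In particular, $\|v\|_2$ is bounded, and $\|x\|_2$ and the machine momenta grow at most linearly in time.

Only a fraction $O(t)$ of the intervals $(s,s+t]$ contain a pulse. Hence the time average of $\langle|v(s+t)-v(s)|^2\rangle$ is $O(t)$ for small $t$. The finite-time averages in Eq. (4) are therefore equicontinuous and converge along a subsequence.

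On an interval without a pulse, $\langle v(s+t)(B_{s+t}-B_s)\rangle=\sqrt{2\gamma}\,t+O(t^2)$. On the other intervals it is $O(\sqrt t)$. Thus $t^{-1}\int_0^tR\to1$, and the protocol has a steady state.

Finally, the Cauchy–Schwarz inequality in Eq. (4) shows that its correlation and response differ from those of the linear model by $O(d)$, in the uniform and $L^2$ norms respectively. ∎

If a pair satisfies Eq. (7), Lemma 1 approximates it by linear models with $\kappa_+\le\dot I$. Lemma 2 and a diagonal sequence show that it is attainable with rate $\dot I$. This completes the proof of Theorem 1.

### D. Proof of Theorem 2

For a linear model, let $\tilde R(\lambda)=h\cdot(\lambda-A)^{-1}j$. Its violation spectrum is $2\gamma|\tilde R(i\omega)|^2-2\operatorname{Re}\tilde R(i\omega)$. Hence $S(\omega)=|\rho(i\omega)|^2$, where

$$\rho(\lambda)=1-2\gamma\tilde R(\lambda)=\frac{\det(\lambda-A-2\gamma jh^{\sf T})}{\det(\lambda-A)}. \tag{22}$$

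Let $\alpha_k$ and $\zeta_k$ be the zeros of the denominator and numerator. Their sums are $-(\gamma+\kappa)$ and $\gamma-\kappa$. The identity $\int\ln\frac{\omega^2+a^2}{\omega^2+b^2}\,d\omega=2\pi(|a|-|b|)$ gives

$$\Lambda=\frac12\sum_k\left(|\operatorname{Re}\alpha_k|-|\operatorname{Re}\zeta_k|\right)\le\frac{\gamma+\kappa-|\gamma-\kappa|}{2}=\min(\kappa,\gamma). \tag{23}$$

*(a)* By Theorem 1, $I_*\le\dot I$. Take the linear models of Lemma 1, with spectra $S_n$. For a smooth compactly supported $g>-1$, we have

$$\ln S_n\le(S_n-1)+gS_n-\ln(1+g).$$

The functions $\Delta_n$ converge boundedly to $\Delta$. Parseval's formula gives $\int gS_n\to\int gS$, which also shows that $S\ge0$. Moreover, $\int(S_n-1)=4\pi\gamma\Delta_n(0)\to\int(S-1)$. Equation (23) now yields

$$-4\pi\min(\dot I,\gamma)\le\int(S-1)\,d\omega+\int\left[gS-\ln(1+g)\right]d\omega .$$

Truncating and smoothing the pointwise minimizer $g=1/S-1$ shows that the infimum of the last integral is $\int(1-S+\ln S)\,d\omega$. This proves Eq. (10).

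*(b)* Here $\Lambda=(q_1-p_1)/2$. Put $c=\gamma-(p_1+q_1)/2\ge0$ and

$$\rho(\lambda)=\frac{(-1)^nP(-\lambda)}{Q(\lambda)}\,\frac{\lambda-c}{\lambda+c},$$

omitting the last factor if $c=0$. Then $|\rho(i\omega)|^2=S(\omega)$ and $\rho=1-2\gamma/\lambda+O(\lambda^{-2})$.

Realize $\tilde R=(1-\rho)/2\gamma$ with the companion matrix of the displayed denominator. This is a linear model, since that denominator is stable and $h\cdot j=\lim_{\lambda\to\infty}\lambda\tilde R=1$. Its excess contraction is $\kappa=q_1+c-\gamma=\Lambda$, and Lemma 2 applies.

*(c)* Replace $S$ by $\max(S,\eta)$ with small $\eta>0$. This changes $S$ arbitrarily little in $L^1$ and does not increase $\Lambda$. On functions bounded below by $\eta/2$, the functional $\Lambda$ is Lipschitz in $L^1$.

Approximate the new $S-1$ in $L^1$ by an even, continuous, compactly supported $g\ge\eta-1$. By Weierstrass's theorem, $(1+\omega^2)g$ is a uniform limit of polynomials in $1/(1+\omega^2)$. We obtain an even rational approximation $S'\ge\eta/2$ that tends to 1 at infinity. Factoring it into its zeros and poles puts it in the form required in (b). The choice of $S'$ does not involve the mass, so (b) applies once $t_r$ is small enough. ∎

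### E. Many particles

Theorem 1 extends to finitely many interacting coordinates with masses $m_a$ and independent baths $(\gamma_a,T_a)$. Now $C$ and $R$ are matrices, with $C(-t)=C(t)^{\sf T}$ and $R(0)=\operatorname{diag}(1/m_a)$. Let $R_a$ be the column of responses to a force on coordinate $a$, and put

$$K(t,t')=C(t-t')-\sum_a2\gamma_aT_a\int_0^{\min(t,t')}R_a(t-s)R_a(t'-s)^{\sf T}ds .$$

With vector test functions in Eq. (6), a pair is attainable with rate $\dot I$ if and only if

$$\dot I\ge\sum_a\left(\gamma_aT_a\|R_a\|_K^2-\frac{\gamma_a}{m_a}\right). \tag{24}$$

The proof needs the following changes. In Section A, the contraction rate is $\sum_a\gamma_a/m_a$. Independence of the noise increments gives $I(b;\Gamma,Y)\ge\sum_aI(b_a;\Gamma,Y)$, and we use one test function for each $a$.

In Section B there are vectors $k_{a,t}$ and $j_a$, and the right-hand side of Eq. (16) becomes $-\sum_a\gamma_aT_a(j_a,f)^2$. We normalize the vectors $\Pi_nk_{a,0}$ by a matrix tending to the identity, so that $h_a\cdot j_b=\delta_{ab}/m_a$. Making $\Pi_nj_1$ cyclic again ensures stability.

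In Section C we use the basis formed by the vectors $m_aj_a$ and a basis of $\bigcap_ah_a^\perp$. We factor $M$ into shears that each involve a machine variable. This is possible because a shear between two velocities is a commutator of shears through $u$. Steps 2–6 then apply, with pulse strengths adjusted for the masses.

## V. Models for cold damping

We restore physical units and evaluate the cost of two violations.

### Case 1

Consider the exponential violation characteristic of cold damping,

$$\Delta(t)=-\frac{T-T_{\rm eff}}{m}\,e^{-p|t|},\qquad 0<T_{\rm eff}<T,\quad p>0.$$

Then $S=(\omega^2+a^2)/(\omega^2+p^2)$, where $a^2=p^2-4p(1-T_{\rm eff}/T)/t_r$. By Theorem 2(a), a finite information rate requires $a^2\ge0$ and, taking $a\ge0$, also $(p-a)t_r\le2$. Under these conditions, the least rate over all pairs with this violation is

$$\dot I_{\min}=\begin{cases}(p-a)/2, & (p+a)t_r\le2,\\[2pt] (T/T_{\rm eff}-1)/t_r, & (p+a)t_r\ge2.\end{cases} \tag{25}$$

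The first line follows from Theorem 2(a,b). For the second, Eq. (2) is the lower bound. To attain it, choose $R=e^{-pt}/m$ and $C=T_{\rm eff}e^{-p|t|}/m$. Then

$$K(t,t')=\frac{T_{\rm eff}}m\,e^{-p(t+t')}+\frac2m\left(pT_{\rm eff}-\frac T{t_r}\right)\int_0^{\min(t,t')}e^{-p(t+t'-2s)}\,ds .$$

In this regime $a^2\ge(p-2/t_r)^2$, which is equivalent to $pT_{\rm eff}\ge T/t_r$. Thus $K$ is positive semidefinite. Since $R=K(0,\cdot)/T_{\rm eff}$, we have $\|R\|_K^2=1/(mT_{\rm eff})$, and Theorem 1 gives the second line.

The known cooling limit (2) is therefore exact for fast violations of this form. For slow violations, the true cost exceeds it by the factor

$$1+\frac{(p-a)\,[2-(p+a)t_r]}{2(p+a)} .$$

### Case 2

Next, suppress the fluctuations at high frequencies and enhance them at low frequencies, with

$$S(\omega)=\frac{(3\Omega^2-\omega^2)^2+\Omega^2\omega^2}{(\omega^2+\Omega^2)^2},\qquad 0<\Omega t_r\le\frac23 .$$

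Direct integration gives $\int(S-1)\,d\omega/2\pi=\Omega/4$, so

$$T_{\rm eff}=T\left(1+\Omega t_r/8\right).$$

The particle heats its bath, and Eqs. (1) and (2) require no information.

However, $P=\lambda^2+\Omega\lambda+3\Omega^2$ and $Q=(\lambda+\Omega)^2$ satisfy the hypotheses of Theorem 2(b). The least information rate is exactly

$$\dot I_{\min}=\Omega/2 .$$

Within the class of Section II, no driving without measurement can produce this spectrum. The spectrum reveals a demon that the heat flux does not.

## VI. Discussion

Equation (7) is the complete second law for the correlation and response of a Brownian particle coupled to a finite Hamiltonian machine. Its necessity applies to the original model of Ref. [3], under the assumptions of Section II, and can be tested without knowing the force or the sensor. Every test function in Eq. (6) gives a lower bound on the information rate from measured quantities.

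Sufficiency has a more specific meaning. It holds in the limit of approximations, and the size of the machine and the strength of its pulses may diverge in that limit. The measurements are chosen freely, subject only to their information rate. We have not shown that Eq. (7) is sufficient for a bare particle, for bounded forces, or for a prescribed noisy sensor. Those restrictions may carry an additional cost.

The construction is also classical, since it uses machine positions that are defined arbitrarily sharply. Finding the corresponding characterization in the presence of quantum back-action remains an open problem.

## References

[1] T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).

[2] T. Harada and S.-i. Sasa, Phys. Rev. Lett. **95**, 130602 (2005).

[3] S. Ito and M. Sano, Phys. Rev. E **84**, 021123 (2011).

[4] K. H. Kim and H. Qian, Phys. Rev. E **75**, 022102 (2007).

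[5] T. Munakata and M. L. Rosinberg, J. Stat. Mech. (2013) P06014.

[6] J. M. Horowitz and H. Sandberg, New J. Phys. **16**, 125007 (2014).

[7] A. Dechant, J. Hüpfl, S. Kobayashi, S. Ito, and S. Rotter, *Precision and cost of feedback cooling*, arXiv:2508.12875.

[8] L. F. Cugliandolo, D. S. Dean, and J. Kurchan, Phys. Rev. Lett. **79**, 2168 (1997).

[9] J. Gu, *Spectral fluctuation-dissipation-response inequalities*, arXiv:2604.20362.

[10] A. Dechant, *Finite-frequency fluctuation-response inequality*, arXiv:2510.15228.

[11] N. C. Martins and M. A. Dahleh, IEEE Trans. Autom. Control **53**, 1604 (2008).

[12] Y. Enomoto, *Information-weighted dissipation and the thermal noise of precision measurements*, arXiv:2612.29833.

[13] E. Mayer-Wolf and M. Zakai, in *Filtering and Control of Random Processes* (Springer, 1984); S. K. Mitter and N. J. Newton, J. Stat. Phys. **118**, 145 (2005).

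[14] A. Lindquist and G. Picci, *Linear Stochastic Systems* (Springer, 2015).

[15] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018).

[16] C. H. Bennett, Int. J. Theor. Phys. **21**, 905 (1982).

[17] G. N. Nair and R. J. Evans, SIAM J. Control Optim. **43**, 413 (2004).

[18] R. M. Fano, J. Franklin Inst. **249**, 57 (1950).

[19] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations* (Springer, 2000).
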